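# The Poisson Pólya Urn Approximation: sharp rates in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pólya Urn Latent Dirichlet Allocation gains its speed by replacing Dirichlet vectors with normalized Poisson vectors. Terenin, Magnusson, Jonsson and Draper proved that the Lévy–Prokhorov distance between the two tends to zero as the concentration parameter $\varpi$ grows, and left open the rate and its dependence on dimension. We determine both. In the $\ell_q$ norm, $1\le q\le\infty$, the distance is at most of order $(S^{1/q}+\ln\varpi)/\varpi$, where $S$ is comparable to the expected number of nonzero Poisson entries. A matching lower bound holds unless nearly all the mass lies on one or two coordinates. The constants depend on neither the dimension nor the mean vector. We also find the exact constants at both extremes. The largest Euclidean distance, over all dimensions and mean vectors, is asymptotic to $0.682\ldots/\sqrt\varpi$. For a fixed mean vector $F$ and any norm, the distance is $(\kappa(F)+o(1))\ln\varpi/\varpi$ with an explicit $\kappa(F)$, equal in $\ell_1$ to $(1-2\min_jF_j)/3$.

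## 1 Introduction

Latent Dirichlet Allocation (LDA) [1] describes a corpus by $K$ topics, each a probability vector $\phi_k$ over a vocabulary of size $V$. The partially collapsed Gibbs sampler [2] alternates between assigning words to topics and drawing $\phi_k\sim\operatorname{Dir}(n_k+\beta)$. Table 1 lists the notation. Dirichlet draws are dense, which makes them costly to store and to use.

Terenin, Magnusson, Jonsson and Draper [3] obtain sparse draws by using Poisson variables in place of the gamma variables that generate a Dirichlet vector. They call the resulting law the *Poisson Pólya urn*. Their main theorem states that, for every mean vector $F$,

$$d_{\rm LP}\big(\operatorname{PPU}(\varpi,F),\operatorname{Dir}(\varpi,F)\big)\to0\qquad\text{as }\varpi\to\infty .$$

Their discussion leaves two questions open.

1. How fast is the convergence? They suggest at least the central limit rate, without proof.
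2. How does the rate depend on dimension? They consider a dimension-free rate unlikely.

The second question matters because vocabularies grow with corpora, and many word types are rare at every corpus size.

Our contribution is an answer to both questions. Theorem 3.2 gives the order of the distance in every $\ell_q$ norm, uniformly in $V$ and $F$. Theorem 3.4 shows that the Euclidean rate $\varpi^{-1/2}$ holds in all dimensions at once, and finds its best asymptotic constant. Theorem 3.5 shows that for fixed $F$ the rate is the much faster $\ln\varpi/\varpi$, again with the exact constant.

| Symbol | Description | Symbol | Description |
|---|---|---|---|
| $V$ | Vocabulary size | $\varpi$ | Concentration parameter |
| $K$ | Number of topics | $F$ | Mean probability vector |
| $N$ | Number of words | $\lambda_j$ | Intensity $\varpi F_j$ |
| $n_k$ | Word counts in topic $k$ | $S$ | Effective support size |
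| $\beta$ | Prior concentration vector | $L$ | $\ln\varpi$ |

*Table 1. Notation. A dot in a subscript denotes summation over that index.*

## 2 Previous Work

The convergence theorem of [3] was later used for hierarchical Dirichlet process topic models [4]. We know of no published rate for it, but several general methods give upper bounds.

*Concentration.* Both vectors have mean squared Euclidean distance $O(1/\varpi)$ from $F$. This already implies convergence, and tail bounds give the rate $\varpi^{-1/2}$ up to a logarithmic factor. Such arguments apply equally to the constant vector $F$, so they do not show that the urn reproduces Dirichlet fluctuations.

*Strong Approximation.* The closest earlier tool is the dyadic construction of Komlós, Major and Tusnády [5], which has been used for the Bayesian bootstrap and the Dirichlet process [6], [7]. Applied to Poisson and gamma processes, it gives our upper bound for $q=\infty$, which is therefore not new. For other $q$ it leads to the product $S^{1/q}L$, where we show that the correct order is the sum $S^{1/q}+L$. Our coupling is a version of their construction, on a tree adapted to $F$ and stopped at random nodes. Carter [8] uses recursive binomial splitting to compare multinomial and Gaussian experiments. Zaitsev [9] bounds the Lévy–Prokhorov distance in Gaussian approximation, with polynomial dependence on dimension.

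*Quantile Inequalities.* We use the binomial inequality of Alfers and Dinges [10], in the form proved by Zubkov and Serov [11]. Our treatment of beta and gamma variables follows the signed log-likelihood and stochastic ordering method of [10] and Harremoës [12]. The resulting Lemma A.1 is an inequality of Tusnády type, included for completeness.

*Asymptotic Expansions.* Ouimet [13], [14] gives local expansions of the multinomial and Dirichlet laws. Their different skewness is familiar from the Bayesian bootstrap [15]. Rio [16] derives exact Wasserstein constants from skewness and lattice terms in the one-dimensional central limit theorem. Our worst-case constant is a quadratic transport cost between Lévy measures, of the kind studied by Kang and Lim [17].

To our knowledge, the uniform two-sided estimate and the two exact constants are new.

## 3 The Approximation

### 3.1 Notation

Let $F$ be a probability vector with $V\ge2$ positive entries; zero entries can be deleted. Put $\lambda_j=\varpi F_j$. Let $P$ have independent entries $P_j\sim\operatorname{Pois}(\lambda_j)$, and let $G$ have independent gamma entries $G_j\sim\operatorname{G}(\lambda_j,1)$. Define

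$$M=\sum_jP_j,\qquad T=\sum_jG_j,\qquad x=P/M,\qquad x^*=G/T .$$

Then $x^*\sim\operatorname{Dir}(\varpi,F)$, independently of $T$. The law $\operatorname{PPU}(\varpi,F)$ is that of $P/M$ given $M\ge1$. On $\{M=0\}$ we let $x$ be an independent draw from this law, so that $x\sim\operatorname{PPU}(\varpi,F)$. Given $M=n$, the vector $P$ is multinomial with parameters $n$ and $F$.

Given a norm, write $A^\varepsilon$ for the closed $\varepsilon$-neighborhood of $A$. The Lévy–Prokhorov metric [18, §11.3] is

$$d_{\rm LP}(x,x^*)=\inf\{\varepsilon>0:\ \mathbb P(x^*\in A)\le\mathbb P(x\in A^\varepsilon)+\varepsilon\ \text{ for all closed }A\}.$$

It is symmetric, and it is at most $\varepsilon$ if some coupling satisfies $\mathbb P(\|x-x^*\|>\varepsilon)\le\varepsilon$. We write $d_q(\varpi,F)$ for this distance in the $\ell_q$ norm.

The letters $c,C$ denote positive constants that may change between lines. They are absolute unless stated otherwise, and $C_q$ depends only on $q$. The standard normal distribution function is $\Psi$, and $\bar\Psi=1-\Psi$. A variable is *generated by* a standard normal $Z$ if it equals its own quantile function evaluated at $\Psi(Z)$.

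### 3.2 Intuition

The error has two sources. The first is rounding. A Poisson variable is an integer, whereas a gamma variable of shape $\lambda_j$ is far from every integer with probability of order $\min(1,\lambda_j)$. Each such coordinate contributes an error of order $1/\varpi$.

The second is skewness. The two laws have the same mean and nearly the same covariance, but the Dirichlet has about twice the third cumulant. At $z$ standard deviations this shifts quantiles by an amount of order $z^2/\varpi$. The Lévy–Prokhorov metric is sensitive to values of $z^2$ up to order $\ln\varpi$.

We show that these two errors add, and that there is no other.

### 3.3 Convergence

**Definition 3.1** (Effective Support Size). Let $S=\sum_{j=1}^V\min(1,\lambda_j)$.

The expected number of nonzero entries of $P$ lies between $(1-e^{-1})S$ and $S$. For $\varpi\ge1$ we have $1\le S\le\min(V,\varpi)$. We read $S^{1/\infty}$ as $1$.

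**Theorem 3.2** (Sharp Rate of Convergence). *Let $1\le q\le\infty$. For all $\varpi\ge1$, all $V$ and all $F$,*

$$d_q(\varpi,F)\le C_q\,\frac{S^{1/q}+\ln\varpi}{\varpi}.$$

*Conversely, there are absolute constants $c,\varpi_0>0$ such that*

$$d_q(\varpi,F)\ge c\,\frac{S^{1/q}+\ln\varpi}{\varpi}$$

*whenever $\varpi\ge\varpi_0$ and*

$$\sum_{j:\,F_j\le1/3}\lambda_j\ge1. \tag{1}$$

Condition (1) holds as soon as one count is expected outside the two largest coordinates. Some condition is needed, since Corollary 3.6 shows that the lower bound fails for $F=(\frac12,\frac12)$. The upper bound follows from a stronger statement.

**Theorem 3.3** (Coupling). *For $1\le q\le\infty$, $\varpi\ge1$ and every $F$, there is a coupling such that for all $t\ge0$,*

$$\mathbb P\Big(\varpi\|x-x^*\|_q>C_q\big(S^{1/q}+\ln S+t\big)\Big)\le e^{-t}.$$

*Proof.* Let $q=1$. Generate $P_j$ and $G_j$ by the same $Z_j$, independently over $j$. By Lemma A.1,

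$$\|P-G\|_1\le W:=C\sum_{\lambda_j\ge1}(1+Z_j^2)+\sum_{\lambda_j<1}(P_j+G_j).$$

The chi-squared, Poisson and gamma moment generating functions, with Hölder's inequality, give $\mathbb Ee^{cW}\le e^{CS}$. In every $\ell_q$ norm,

$$\|x-x^*\|_q\le\frac{\|P-G\|_q+|M-T|}{T}, \tag{2}$$

because $T(x-x^*)=P-G+(T-M)x$. Hence $\varpi\|x-x^*\|_1\le4W+2\varpi\mathbf 1\{T<\varpi/2\}$. The last term has a bounded exponential moment, since $\mathbb P(T<\varpi/2)\le e^{-c\varpi}$. Markov's inequality gives the claim.

For $q>1$ the term $|M-T|$ is too large under this coupling. Appendix B gives a different construction. ∎

*Proof of Theorem 3.2.* For the upper bound take $t=L$ in Theorem 3.3, noting that $\ln S\le L$. For the lower bound, Lemma C.2 gives $d_q\ge cL/\varpi$. This suffices if $S<C_0L$. If $S\ge C_0L$, Lemma C.1 also gives $d_q\ge cS^{1/q}/\varpi$. ∎

### 3.4 The worst case over all dimensions

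Since $S\le\varpi$, Theorem 3.2 gives $d_2\le C/\sqrt\varpi$ for every $V$ and $F$. To state the best constant, define $t_*$ and $\kappa_*$ by

$$\int_{t_*}^\infty\frac{e^{-r}}r\,dr=1,\qquad\kappa_*=\sqrt{2(1-e^{-t_*})}.$$

Numerically, $t_*\approx0.2647$ and $\kappa_*\approx0.682$.

**Theorem 3.4** (Dimension-Free Constant). *We have*

$$\lim_{\varpi\to\infty}\sqrt\varpi\ \sup_{V,F}\ d_2(\varpi,F)=\kappa_* .$$

The proof is in Appendix D. The supremum is approached by vocabularies made up of very rare words.

### 3.5 A fixed vocabulary

Now fix $V$, $F$ and any norm $\|\cdot\|$ on $\mathbb R^V$. On $\mathcal H=\{y:\sum_jy_j=0\}$ define

$$\langle y,v\rangle=\sum_j\frac{y_jv_j}{F_j},\qquad|y|^2=\langle y,y\rangle,\qquad\|y\|_*=\max_{v\in\mathcal H,\ \|v\|\le1}\langle y,v\rangle,\qquad Q(y)=\frac16\sum_j\frac{y_j^3}{F_j^2}.$$

**Theorem 3.5** (Fixed-Vocabulary Constant). *For the Lévy–Prokhorov metric of the norm $\|\cdot\|$,*

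$$\lim_{\varpi\to\infty}\frac{\varpi}{\ln\varpi}\,d_{\rm LP}(x,x^*)=\kappa(F):=\max_{y\in\mathcal H\setminus\{0\}}\frac{|Q(y)|}{|y|^2\,\|y\|_*}.$$

The proof is in Appendix E.

**Corollary 3.6.** *In the $\ell_1$ norm, $\kappa(F)=(1-2\min_jF_j)/3$. In any norm, $\kappa(F)=0$ if and only if $F=(\frac12,\frac12)$.*

*Proof.* Let $a=\min_jF_j\le\frac12$. View $\theta_j=y_j/F_j$ as a centered random variable under $F$, with second and third moments $\mu_2=|y|^2$ and $\mu_3=6Q(y)$. In $\ell_1$, $\|y\|_*$ is half the range of $\theta$. Since $Q$ is odd, it suffices to show that the maximum of $\mu_3/\mu_2$ over $\theta$ of range one is $1-2a$.

Let $b=\max_j\theta_j$. This value has probability at least $a$, so centering forces $b\le1-a$ and $\mu_2\ge ab^2/(1-a)$. By Cauchy–Schwarz,

$$\mu_2^2=\big(\mathbb E[\theta(b-\theta)]\big)^2\le\mathbb E[\theta^2(b-\theta)]\ \mathbb E[b-\theta]=(b\mu_2-\mu_3)\,b .$$

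Therefore $\mu_3/\mu_2\le b-\mu_2/b\le b(1-2a)/(1-a)\le1-2a$. Equality holds for the centered indicator of a least likely coordinate. Finally, $\kappa(F)=0$ means that $Q$ vanishes on $\mathcal H$, which does not depend on the norm. ∎

## 4 Results for LDA

The $\ell_1$ distance between two topics is twice their total variation distance. In this norm, large $\varpi$ alone does not give convergence.

**Corollary 4.1.** *Let $\varpi\to\infty$, with $V$ and $F$ varying arbitrarily. Then $d_1(\varpi,F)\to0$ if and only if $S/\varpi\to0$.*

*Proof.* Apply Theorem 3.2, noting that $S<3$ whenever (1) fails. ∎

In the sampler of [3], topic $k$ has intensities $n_{k,v}+\beta_v$ and concentration $\varpi_k=n_{k,\bullet}+\beta_\bullet$. Let $V_k$ be the number of word types currently assigned to it. Its effective support size satisfies $V_k\le S_k\le V_k+\beta_\bullet$, and (1) holds whenever $V_k\ge3$. For such a topic with $\varpi_k\ge\varpi_0$, the $\ell_1$ error has exact order $(S_k+\ln\varpi_k)/\varpi_k$. We can also treat all topics together.

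**Corollary 4.2.** *Given any topic assignments, the draws $\phi_k\sim\operatorname{PPU}(n_k+\beta)$ and $\phi_k^*\sim\operatorname{Dir}(n_k+\beta)$ can be coupled so that, for each $t\ge0$, with probability at least $1-e^{-t}$,*

$$\sum_{k=1}^K\frac{n_{k,\bullet}}N\,\|\phi_k-\phi^*_k\|_1\le\frac CN\Big(\sum_{k=1}^KV_k+K\beta_\bullet+t\Big).$$

*Proof.* Apply Theorem 3.3 independently to the $K'\le\sum_kV_k$ nonempty topics. Each $n_{k,\bullet}\|\phi_k-\phi_k^*\|_1$ is stochastically dominated by $C(S_k+E_k)$, with $E_k$ independent standard exponentials. Chernoff's bound gives $\mathbb P(\sum_kE_k>2K'+2t)\le e^{-t}$. ∎

Under Heaps' Law $V=\xi N^\psi$ with $\psi<1$, and with bounded $\beta_v$, this error is $O(KN^{\psi-1})$ in probability. It therefore vanishes, uniformly over the state of the sampler, whenever $K=o(N^{1-\psi})$.

## 5 Discussion

The error of the Poisson Pólya urn is governed by the number of nonzero entries it produces, rather than by the vocabulary size. The sparsity that makes the sampler fast thus also makes its draws accurate. The square-root rate suggested in [3] is exactly the Euclidean worst case, and it is dimension-free. The concern about dimension in [3] is justified in total variation.

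Like the theorem they sharpen, these results concern a single Gibbs step. They do not bound the bias of the stationary distribution, or the relative error of rare coordinates. For example, if word type $v$ occurs once in the corpus, all $K$ of its Poisson variables vanish with probability $e^{-1-K\beta_v}$, however large $N$ is. We have also not determined the exact order of the distance when (1) fails.

## Appendix A: Quantile Couplings

We consider the following centered variables $Y$, each with a function $\tau$.

- $Y=X-\lambda$, where $X\sim\operatorname{Pois}(\lambda)$ or $X\sim\operatorname G(\lambda,1)$. Here $\tau(y)=\lambda+y$ for $y>-\lambda$.
- $Y=X-\lambda p$, where $X\sim\operatorname{Bin}(\lambda,p)$ or $X/\lambda\sim\operatorname{Beta}(\lambda p,\lambda(1-p))$. Here $\tau(y)=\lambda s(1-s)$ for $s=p+y/\lambda\in(0,1)$.

In each case $\tau$ is positive, concave and $1$-Lipschitz. Put $m=\mathbb EX$, $\sigma^2=\tau(0)\le m$, and

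$$u(y)=y\Big(\int_0^1\frac{2t\,dt}{\tau(ty)}\Big)^{1/2},\qquad\tilde u(y)=y\Big(\int_0^1\frac{2(1-t)\,dt}{\tau(ty)}\Big)^{1/2}. \tag{3}$$

Then $uu'=y/\tau(y)$ and $\tilde u\tilde u'=\int_0^ydr/\tau(r)$. Both functions are smooth and increasing. The function $u$ maps onto $\mathbb R$, and $\tilde u$ extends continuously to finite endpoints. For the second choice of $\tau$,

$$\tilde u(y)^2=2\lambda\operatorname{KL}(s,p),\qquad\operatorname{KL}(s,p)=s\ln\frac sp+(1-s)\ln\frac{1-s}{1-p}.$$

The theorem of Zubkov and Serov [11] states that, for binomial $X$ and integers $0<k<\lambda$,

$$\mathbb P(X<k)\le\Psi\big(\tilde u(k-m)\big)\le\mathbb P(X\le k). \tag{4}$$

This also holds for $k=0$ and $k=\lambda$, because $\bar\Psi(z)\le e^{-z^2/2}$ for $z\ge0$. Passing to the limit gives (4) for Poisson $X$.

**Lemma A.1** (Quantile Coupling). *Let $X$ be generated by $Z$. In all four cases,*

$$|Y-\sigma Z|\le C(1+Z^2),\qquad|\sqrt X-\sqrt m|\le C(1+|Z|).$$

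*In the gamma and beta cases, also $|u(Y)-Z|\le1/\sigma$.*

*Proof.* Put $\rho=y/u(y)$. By (3), $\rho^2$ is a weighted harmonic mean of the values $\tau(ty)$. So $|\rho^2-\sigma^2|\le|y|=\rho|u|$, and hence $|\rho-\sigma|\le|u|$. The same argument applies to $\tilde u$. Thus

$$|y-\sigma u(y)|\le u(y)^2,\qquad|y-\sigma\tilde u(y)|\le\tilde u(y)^2. \tag{5}$$

*Gamma and beta.* The density of $Y$ is proportional to $e^{-u(y)^2/2}/\tau(y)$. The density of $U=u(Y)$ is therefore proportional to $e^{-u^2/2}\,u/y$. We have

$$\frac d{du}\ln\frac uy=\frac1u\Big(1-\frac{\tau(y)u^2}{y^2}\Big)=\frac1u\int_0^12t\,\frac{\tau(ty)-\tau(y)}{\tau(ty)}\,dt .$$

Since $|\tau(ty)-\tau(y)|\le(1-t)|y|$, this is at most $1/\rho$ in absolute value. Since concavity gives $\tau(ty)\ge(1-t)\sigma^2$, it is also at most $\rho/\sigma^2$. Hence it is at most $1/\sigma$. By monotone likelihood ratios, $U$ lies stochastically between $\operatorname N(-1/\sigma,1)$ and $\operatorname N(1/\sigma,1)$. This gives $|U-Z|\le1/\sigma$.

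Given the sign of $U$, the density of $w=U^2/2$ is proportional to $e^{-w}/|y|$, and $|y|$ increases with $w$. So each tail of $U$ beyond $r\geq 0$ has probability at most $e^{-r^2/2}$. It follows that $U^2\le-2\ln\bar\Psi(|Z|)\le C(1+Z^2)$. By (5), $|Y-\sigma Z|\le U^2+1\le C(1+Z^2)$.

*Binomial and Poisson.* If $X=k$, then (4) gives $\tilde u(k-1-m)<Z\le\tilde u(k+1-m)$, each inequality applying when the neighboring integer is in the support. If $Z=\tilde u(y)$ for some $y$, then $|Y-y|\le1$, and (5) gives $|Y-\sigma Z|\le1+Z^2$. Otherwise $Y$ is an endpoint, $Z$ has the same sign, $|Z|>|\tilde u(Y)|$, and $|Y|\ge\sigma^2$. Then $|Y|-\sigma|Z|\le Z^2$ by (5), and $\sigma|Z|-|Y|\le Z^2/4$.

*Square roots.* Let $h=|\sqrt X-\sqrt m|$, so that $|Y|\ge h\max(h,\sqrt m)$. If $h>2|Z|$, then $\sigma|Z|\le|Y|/2$. The first bound then gives $h^2\le|Y|\le2C(1+Z^2)$. ∎

## Appendix B: The Tree Coupling

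Here we prove Theorem 3.3 for $1<q\le\infty$. For a set $a$ of coordinates, write $\lambda_a$, $P_a$ and $x_a^*$ for sums over $a$.

*Step 1: the tree.* Starting from the root $o=\{1,\dots,V\}$, split every non-singleton set $a$ in two. If some element carries at least a third of $\lambda_a$, split it off. Otherwise split $a$ into two parts that each carry between one third and two thirds of $\lambda_a$. For a child $b$ of $a$ put $p_b=\lambda_b/\lambda_a$. Every non-singleton child has $p_b\le2/3$.

Let $I$ be the set of non-singleton nodes with $\lambda_a\ge1$. It contains the root and is closed under taking ancestors. Summing a geometric series along each branch gives

$$|I|=\sum_j\lambda_j\sum_{a\in I:\,j\in a}\frac1{\lambda_a}\le\sum_j\frac{3\lambda_j}{\max(1,\lambda_j)}=3S. \tag{6}$$

*Step 2: the coupling.* Take independent standard normals $Z_0$ and $Z_a$, one for each non-singleton node $a$. Generate $P_o=M$ by $Z_0$, and set $x_o^*=1$. At a node $a$ with children $b,b'$, generate both

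$$P_b\sim\operatorname{Bin}(P_a,p_b)\qquad\text{and}\qquad B_b\sim\operatorname{Beta}(\lambda_b,\lambda_{b'})$$

by $Z_a$. Put $P_{b'}=P_a-P_b$ and $B_{b'}=1-B_b$, and for either child put $x^*_b=B_bx_a^*$. By the splitting properties of the Poisson and Dirichlet laws, $P$ and $x^*$ have the required distributions. Define

$$\zeta_a=1+|Z_a|,\qquad h_a=|\sqrt{P_a}-\sqrt{\lambda_a}|,\qquad R_a=\zeta_a^2+h_a^2,\qquad e_a=P_a-Mx_a^*,$$

and $\zeta_0=1+|Z_0|$. Then $e_o=0$ and $h_o\le C\zeta_0$.

*Step 3: one split.* For either child $b$ of $a\in I$, Lemma A.1 gives

$$h_b\le\sqrt{p_b}\,h_a+C\zeta_a,\qquad|B_b-p_b|\le\min\big(1,\ C\zeta_a/\sqrt{\lambda_a}\big). \tag{7}$$

We have $e_b=B_be_a+\xi_b$, where

$$\xi_b=\big[(P_b-p_bP_a)-\lambda_a(B_b-p_b)\big]-(P_a-\lambda_a)(B_b-p_b).$$

By Lemma A.1 the bracket is at most $h_a|Z_a|+C\zeta_a^2$ in absolute value. Also $|P_a-\lambda_a|\le2\sqrt{\lambda_a}\,h_a+h_a^2$. With (7), this gives

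$$|e_b|\le B_b|e_a|+CR_a. \tag{8}$$

*Step 4: contraction.* Norms of $h$ and $R$ are taken over $I$, and norms of $\zeta$ over $I\cup\{0\}$. The children in $I$ of any node satisfy $\sum_bp_b^q\le(2/3)^{q-1}$. Minkowski's inequality and (7) give

$$\|h\|_{2q}\le(2/3)^{(1-1/q)/2}\|h\|_{2q}+C\|\zeta\|_{2q}.$$

For $q=\infty$ the same bound follows by taking maxima. Since $q>1$, we obtain $\|R\|_q\le C_q\|\zeta\|_{2q}^2$.

The multipliers in (8) are random, so we stop where they are atypical. Call $a\in I$ *regular* if $|B_b-p_b|\le1/12$ for its children. By (7), an irregular node has $\lambda_a\le C\zeta_a^2$. Let $I_0$ consist of the regular nodes all of whose ancestors are regular. Every non-root $b\in I_0$ has $B_b\le3/4$, and the multipliers of two siblings sum to one. Hence (8) gives

$$\|e\|_{\ell_q(I_0)}\le(3/4)^{1-1/q}\|e\|_{\ell_q(I_0)}+C\|R\|_q ,$$

so that $\|e\|_{\ell_q(I_0)}\le C_q\|R\|_q$.

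*Step 5: terminal nodes.* Call $b\notin I_0$ *terminal* if it is the root or its parent lies in $I_0$. The terminal nodes partition the coordinates. If $b$ is terminal with parent $a$, then $|e_b|\le|e_a|+CR_a$. If $b$ is not a singleton, we use

$$\sum_{j\in b}|e_j|\le P_b+Mx_b^*\le4\lambda_b+4h_b^2+|e_b| .$$

Either $b$ is irregular, and $\lambda_b+h_b^2\le CR_b$, or $\lambda_b<1$, and $\lambda_b+h_b^2\le CR_a$ by (7). Each node is the parent of at most two terminal nodes. Taking the $\ell_q$ norm over terminal nodes gives

$$\|P-Mx^*\|_q\le C_q\|\zeta\|_{2q}^2 .$$

*Step 6: conclusion.* If $M\ge\varpi/2$, divide by $M$. If $M<\varpi/2$, then $\zeta_0^2\ge c\varpi$, while $\|x-x^*\|_q\le2$. In both cases

$$\varpi\|x-x^*\|_q\le C_q\|\zeta\|_{2q}^2 .$$

By (6), $\zeta$ has at most $4S$ entries, so $(\mathbb E\|\zeta\|_{2q})^2\le C_q(S^{1/q}+\ln S)$. The norm $\|\zeta\|_{2q}$ is a $1$-Lipschitz function of the normal variables. By Gaussian concentration, it exceeds its mean by $\sqrt{2t}$ with probability at most $e^{-t}$. ∎

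## Appendix C: Lower Bounds

In this appendix $\varpi$ exceeds a sufficiently large absolute constant.

**Lemma C.1** (Rounding). *There is an absolute $C_0$ such that $S\ge C_0L$ implies $d_q(\varpi,F)\ge cS^{1/q}/\varpi$.*

*Proof.* There is $c_1\in(0,1)$ such that

$$\mathbb P\big(\operatorname{dist}(G_j,\mathbb Z)\ge1/4\big)\ge c_1\min(1,\lambda_j).$$

Indeed, for bounded $\lambda_j$ the density on $[1/4,3/4]$ is at least a constant times $\lambda_j$. As $\lambda_j\to\infty$ the density is unimodal with maximum tending to zero. A shift by $1/2$ then changes the law by $o(1)$ in total variation, so the probability tends to $1/2$.

Let $E$ be the event that fewer than $c_1S/2$ of the $G_j$ are at distance at least $1/4$ from $\mathbb Z$. Chernoff's bound gives $\mathbb P(E)\le e^{-c_1S/8}$.

For each integer $n$ with $|n-\varpi|\le2\sqrt\varpi$, let $E_n$ be the event that fewer than $c_1S/2$ of the $nx_j^*$ are at distance at least $1/8$ from $\mathbb Z$. Since $|G_j-nx_j^*|\le|T-n|$, we have $E_n\cap\{|T-n|\le1/8\}\subset E$. The two events on the left are independent, and by Stirling's formula the second has probability at least $c/\sqrt\varpi$. Hence, if $C_0$ is large,

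$$\mathbb P\Big(\bigcup_nE_n\Big)\le C\varpi e^{-c_1S/8}\le1/4 .$$

Let $A=\bigcup_nn^{-1}\mathbb Z^V$, over the same $n$. Chebyshev's inequality for $M$ gives $\mathbb P(x\in A)\ge3/4$. Outside $\bigcup_nE_n$, the $\ell_q$ distance from $x^*$ to $A$ is at least $(c_1S/2)^{1/q}/(16\varpi)$. This number is less than $1/2$, so it is a lower bound for $d_q$. ∎

**Lemma C.2** (Tails). *Under (1), $d_q(\varpi,F)\ge d_\infty(\varpi,F)\ge cL/\varpi$.*

*Proof.* The first inequality holds because $\|\cdot\|_q\ge\|\cdot\|_\infty$. Let $J=\{j:F_j\le1/3\}$ and $\delta=e^{-33}/16$.

*Case 1: $\lambda_j\le\delta L$ for all $j\in J$.* For $t\ge1$ we have $\mathbb P(G_j\ge t)\ge c\min(1,\lambda_j)e^{-t}/t$. For $\lambda_j\ge1$ this follows by comparison with an exponential variable, and for $\lambda_j<1$ by integrating the density over $[t,t+1]$. Take $t=L/2$. Independence, (1) and $\mathbb P(T>2\varpi)\le e^{-c\varpi}$ give

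$$\mathbb P\Big(\max_{j\in J}x_j^*\ge\frac L{4\varpi}\Big)\ge\frac c{L\sqrt\varpi}.$$

With $k=L/16$, Chernoff's bound gives $\mathbb P(P_j\ge k)\le(e\lambda_j/k)^k\le(e\lambda_j/k)e^{-32(k-1)}$. Summing over $J$ and using $\mathbb P(M<\varpi/2)\le e^{-c\varpi}$ gives

$$\mathbb P\Big(\max_{j\in J}x_j\ge\frac L{8\varpi}\Big)\le\frac C\varpi .$$

Hence $d_\infty\ge L/(8\varpi)$.

*Case 2: $\lambda_j>\delta L$ for some $j\in J$.* Put $p=F_j$, and use the functions (3) of the beta case with $\lambda=\varpi$. Then $2\delta L/3\le\sigma^2\le\varpi$. Let $\eta=\sqrt{\delta/24}$ and $y=\eta\sigma\sqrt L$, so that $cL\le y\le\sigma^2/4$. On $[0,y]$ we have

$$\sigma^2\le\tau\le5\sigma^2/4,\qquad\tau'\ge1/6,\qquad\tilde u'\le2/\sigma .$$

Both $u(y)$ and $\tilde u(y)$ lie in $[\eta\sqrt L/2,\ \eta\sqrt L]$. Integration by parts in (3) gives

$$\tilde u(y)^2-u(y)^2=2y^3\int_0^1t(1-t)\frac{\tau'(ty)}{\tau(ty)^2}\,dt\ge\frac{cy^3}{\sigma^4}.$$

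Thus $\tilde u(y)-u(y)\ge cL/\sigma$. Let $\Delta=c_2L$ with $c_2$ a sufficiently small absolute constant, and put

$$z=u(y)+1/\sigma,\qquad\tilde z=\tilde u(y-\Delta-2).$$

Then $c\sqrt L\le z\le\tilde z\le\sqrt L/2$ and $\tilde z-z\ge cL/\sqrt\varpi$. Lemma A.1 gives

$$\mathbb P(x_j^*\ge p+y/\varpi)\ge\bar\Psi(z).$$

Let $s=p+(y-\Delta)/\varpi$. Given $M=n\ge\varpi/2$, apply (4) to $P_j\sim\operatorname{Bin}(n,p)$ with $k=\lceil ns\rceil-1$. Since $k/n\ge s-2/\varpi>p$,

$$\mathbb P(x_j\ge s\mid M=n)\le\bar\Psi\Big(\sqrt{2n\operatorname{KL}(s-2/\varpi,p)}\Big)=\bar\Psi\big(\tilde z\sqrt{n/\varpi}\big).$$

The normal hazard rate at $r\ge0$ lies between $r$ and $r+1$. Therefore

$$\bar\Psi\big(\tilde z\sqrt{n/\varpi}\big)\le\bar\Psi(\tilde z)\,e^{L|n/\varpi-1|},\qquad\bar\Psi(\tilde z)\le\bar\Psi(z)\,e^{-cL^{3/2}/\sqrt\varpi}.$$

Since $\mathbb Ee^{|M-\varpi|/\sqrt\varpi}\le C$, Jensen's inequality gives $\mathbb Ee^{L|M/\varpi-1|}\le e^{CL/\sqrt\varpi}$. For large $\varpi$ we conclude that $\mathbb P(x_j\ge s)\le\bar\Psi(z)e^{-L/\sqrt\varpi}+e^{-c\varpi}$. As $\bar\Psi(z)\ge c\varpi^{-1/8}/\sqrt L$,

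$$\mathbb P(x_j^*\ge p+y/\varpi)-\mathbb P(x_j\ge s)\ge\varpi^{-3/4}>\Delta/\varpi .$$

Hence $d_\infty\ge\Delta/\varpi$. ∎

## Appendix D: The Dimension-Free Constant

Let $X\sim\operatorname{Pois}(\lambda)$ and $X^*\sim\operatorname G(\lambda,1)$ be generated by the same normal variable. We call $(X,X^*)$ a *quantile pair*, and put $w(\lambda)=\mathbb E(X-X^*)^2$. Quantile coupling is optimal on the line, so $\sqrt{w(\lambda)}$ is the Wasserstein distance $W_2$ between the two laws.

**Lemma D.1** (Poisson–Gamma Transport Cost). *We have $w(\lambda)/\lambda\to\kappa_*^2$ as $\lambda\to0$. For all $\lambda>0$, $w(\lambda)\le\kappa_*^2\lambda$ and $\mathbb E(X-X^*)^4\le C\lambda$.*

*Proof.* The event $\{X\ge1\}$ equals $\{X^*>t_\lambda\}$, where $\mathbb P(X^*>t_\lambda)=1-e^{-\lambda}$. As $\lambda\to0$, we have $\lambda^{-1}\mathbb P(X^*>t)\to\int_t^\infty e^{-r}r^{-1}dr$ for each $t>0$, so $t_\lambda\to t_*$. By Cauchy–Schwarz, $\mathbb E[X^*(X-1)_+]=O(\lambda^{3/2})$. Hence

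$$\mathbb E[XX^*]=\mathbb E[X^*;X^*>t_\lambda]+o(\lambda)=\lambda e^{-t_*}+o(\lambda).$$

Both second moments equal $\lambda+\lambda^2$, which gives the limit.

Adding $n$ independent quantile pairs with parameter $\lambda/n$ shows that $w(\lambda)\le nw(\lambda/n)$. Letting $n\to\infty$ gives $w(\lambda)\le\kappa_*^2\lambda$. The fourth moment bound follows from Lemma A.1 for $\lambda\ge1$, and from $\mathbb EX^4+\mathbb E(X^*)^4\le C\lambda$ for $\lambda<1$. ∎

*Proof of Theorem 3.4, lower bound.* Fix $\lambda,\eta>0$. Give intensity $\lambda$ to each of $m=\lceil\varpi/\lambda\rceil-1$ coordinates, and the remaining intensity to one more. Let $A$ be the set of vectors $v$ for which the empirical law of $\varpi v_1,\dots,\varpi v_m$ is within $\eta$ of $\operatorname{Pois}(\lambda)$ in $W_2$. Define $A^*$ likewise with $\operatorname G(\lambda,1)$.

By the law of large numbers, and since $M/\varpi$ and $T/\varpi$ tend to one, $\mathbb P(x\in A)\to1$ and $\mathbb P(x^*\in A^*)\to1$. The Euclidean distance between $A$ and $A^*$ is at least $\sqrt m(\sqrt{w(\lambda)}-2\eta)/\varpi$. Letting $\varpi\to\infty$ and then $\eta\to0$ gives $\liminf\sqrt\varpi\sup_{V,F}d_2\ge\sqrt{w(\lambda)/\lambda}$. Now let $\lambda\to0$.

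*Upper bound.* Let $J=\{j:\lambda_j\le\varpi^{2/3}\}$ and $\Lambda=\sum_{j\in J}\lambda_j$. At most $\varpi^{1/3}$ coordinates lie outside $J$. If $\Lambda\le\eta\varpi$, Theorem 3.2 gives $\sqrt\varpi\,d_2\le C\sqrt\eta+o(1)$. Fix $\eta$ with $C\sqrt\eta<\kappa_*$, and assume from now on that $\Lambda>\eta\varpi$.

Take the following independent quantile pairs:

- $(P_j',G_j')$ with parameter $\lambda_j$ for $j\in J$, with totals $M'$ and $T'$;
- $(P_j,G_j)$ with parameter $\lambda_j$ for $j\notin J$;
- $(P_J,G_J)$ with parameter $\Lambda$.

For $j\in J$ put $G_j=G_JG_j'/T'$. Represent $P'$ as the counts of the first $M'$ terms of an IID sequence with law $(\lambda_j/\Lambda)_{j\in J}$, where the sequence is independent of $M'$ and of the last two families of pairs. Let $(P_j)_{j\in J}$ count its first $P_J$ terms. Then $P$ and $G$ have the required laws.

With probability $1-O(\varpi^{-3/4})$, uniformly in $F$, the following all hold.

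1. $\|P'-G'\|_2^2\le\kappa_*^2\varpi+\varpi^{7/8}$. This follows from Lemma D.1 and Chebyshev's inequality.
2. $|P_J-G_J|+\sum_{j\notin J}|P_j-G_j|\le C\varpi^{1/3}$, by Lemma A.1 and a chi-squared tail bound. In particular $|M-T|\le C\varpi^{1/3}$.
3. Each of $M',T',P_J,G_J,T$ is within $L\sqrt\varpi$ of its mean, by Chernoff's bound.
4. $\max_{j\in J}G_j'\le C\varpi^{2/3}$ and $\max_{j\in J}|P_j-P_j'|\le CL\varpi^{1/6}$.

For the fourth statement, partition $J$ into $O(\varpi^{1/3})$ groups of intensity at most $2\varpi^{2/3}$. Apply Chernoff's bound to each group's gamma total, and to its binomial share of the $|P_J-M'|\le2L\sqrt\varpi$ terms that were added or removed.

By the last two statements and $\|v\|_2^2\le\|v\|_1\|v\|_\infty$, the vectors $(P_j-P_j')_{j\in J}$ and $(G_j-G_j')_{j\in J}$ have Euclidean norm $O(L\varpi^{1/3})$. So (2) gives $\|x-x^*\|_2\le(\kappa_*+o(1))/\sqrt\varpi$, outside an event of probability $o(\varpi^{-1/2})$. ∎

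## Appendix E: The Fixed-Vocabulary Constant

Here constants may depend on $F$ and the norm. Gradients, divergences and volume on $\mathcal H$ refer to $\langle\cdot,\cdot\rangle$, and $\varphi(y)\propto e^{-|y|^2/2}$ is the standard Gaussian density on $\mathcal H$.

We first smooth the urn. Let $U\in\mathcal H$ be independent of $P$, with its first $V-1$ coordinates IID with density $(1-|r|)_+$. Put $x'=(P+U)/M$, with $x'=x$ if $M=0$. Then $d_{\rm LP}(x,x')=O(1/\varpi)$, so it suffices to prove Theorem 3.5 for $x'$. Let

$$Y=\sqrt\varpi\,(x'-F),\qquad Y^*=\sqrt\varpi\,(x^*-F).$$

**Lemma E.1** (Density Expansions). *Let $\ell(y)=\sum_jy_j/F_j$, $g=Q-\ell/2$ and $g^*=2Q-\ell$. The laws of $Y$ and $Y^*$ are within $O(1/\varpi)$ in total variation of the signed densities $\varphi(1+g/\sqrt\varpi)$ and $\varphi(1+g^*/\sqrt\varpi)$, respectively.*

*Proof.* The density of $Y^*$ is proportional to $\prod_j\big(1+y_j/(F_j\sqrt\varpi)\big)^{\varpi F_j-1}$. On $|y|\le\varpi^{1/8}$, Taylor's formula shows that it is a constant multiple of

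$$\varphi(y)\Big[1+\frac{g^*(y)}{\sqrt\varpi}+O\Big(\frac{1+|y|^6}\varpi\Big)\Big].$$

The complement of this region has probability $O(1/\varpi)$, by Chernoff's bound for the $G_j$. Since $g^*$ is odd, the multiple is $1+O(1/\varpi)$. This proves the claim for $Y^*$.

Given $M=n$, put $f_n=\varphi(1+g/\sqrt n)$. For $w=(k-nF)/\sqrt n$ with $|w|\le2n^{1/8}$, Stirling's formula gives

$$\mathbb P(P=k\mid M=n)\ \propto\ f_n(w)+O\big(\varphi(w)(1+|w|^6)/n\big).$$

The density of $(P+U-nF)/\sqrt n$ is proportional to the multilinear interpolation of these probabilities, on a grid of mesh $O(n^{-1/2})$. This interpolation reproduces affine functions, so its error on $f_n$ is $O(1/n)$ times the largest second derivative on the cell. On $|w|\le n^{1/8}$ this is again $O(\varphi(w)(1+|w|^6)/n)$. Normalizing as before, the conditional law is within $O(1/n)$ of $f_n$.

Let $\rho=\sqrt{n/\varpi}$ and $d=V-1$. For $n\in[\varpi/2,2\varpi]$, the conditional law of $Y$ is within $O(1/\varpi)$ of $\rho^df_n(\rho y)$. Taylor expansion in $\rho$ gives, in $L^1$,

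$$\rho^df_n(\rho y)=\varphi\Big(1+\frac g{\sqrt\varpi}\Big)+(\rho-1)(d-|y|^2)\varphi+O\big((\rho-1)^2+1/\varpi\big).$$

Now average over $n=M$. Other values of $M$ have exponentially small probability. Since $\mathbb E\rho^2=1$, we have $\mathbb E(\rho-1)=-\frac12\mathbb E(\rho-1)^2=O(1/\varpi)$, and the claim follows. ∎

**Lemma E.2** (Transport Field). *For every $\kappa'>\kappa(F)$ there is a field $b:\mathcal H\to\mathcal H$ with $\|b(y)\|\le\kappa'|y|^2+C$, where $C$ may depend on $\kappa'$, such that for all bounded Lipschitz $f$,*

$$\int f\,(g^*-g)\,\varphi=\int\langle\nabla f,b\rangle\,\varphi .$$

*Proof.* Given $y_0$ with $|y_0|=1$, choose $e\in\mathcal H$ with $\|e\|=1$ and $\langle y_0,e\rangle=\|y_0\|_*$. Near $y_0$, the field $v(y)=Q(y)e/\langle y,e\rangle$ satisfies $\langle y,v\rangle=Q(y)$ and $\|v\|\le\kappa'$. Both conditions are convex in $v$, so a partition of unity gives a smooth field satisfying them on the whole unit sphere. Extend it by $v(ty)=t^2v(y)$ for $t\ge0$. Then $v$ has a Lipschitz derivative, $\langle y,v\rangle=Q$ and $\|v\|\le\kappa'|y|^2$.

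Write

$$g^*-g=\big(\langle y,v\rangle-\operatorname{div}v\big)+r,\qquad r=\operatorname{div}v-\ell/2 .$$

Integration by parts gives $\int f(\langle y,v\rangle-\operatorname{div}v)\varphi=\int\langle\nabla f,v\rangle\varphi$. Taking $f=1$, and using that $g^*-g$ is odd, shows that the Lipschitz function $r$ has mean zero.

For independent $Z,Z'\sim\varphi$, the Gaussian covariance identity [19] states that

$$\operatorname{Cov}\big(f(Z),r(Z)\big)=\int_0^1\mathbb E\big\langle\nabla f(Z),\nabla r\big(tZ+\sqrt{1-t^2}Z'\big)\big\rangle\,dt .$$

So $\int fr\varphi=\int\langle\nabla f,v_1\rangle\varphi$, where $v_1(y)=\int_0^1\mathbb E\nabla r(ty+\sqrt{1-t^2}Z')\,dt$ is bounded. Take $b=v+v_1$. ∎

*Proof of Theorem 3.5.* For $a>0$ put $\varepsilon=aL/\varpi$. On the scale of $Y$, a neighborhood of radius $\varepsilon$ has radius $h=aL/\sqrt\varpi$. Write $\kappa=\kappa(F)$.

*Lower bound.* Suppose $a<\kappa$, and choose $\eta\in(0,1)$ with $a<(1-\eta)\kappa$. Take $y_0$ with $|y_0|=1$ and $Q(y_0)=\kappa\|y_0\|_*$. Let $z=\sqrt{(1-\eta)L}$ and $A=\{y:\langle y_0,y\rangle\ge z\}$. Then $A^h=\{y:\langle y_0,y\rangle\ge z-h\|y_0\|_*\}$.

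Under $\varphi$, the variable $\langle y_0,y\rangle$ is standard normal. The conditional means of $g$ and $g^*-g$ given this variable are polynomials of degree at most three, and the cubic coefficient of the latter is $Q(y_0)$. Since $hz\to0$ and $z^3/\sqrt\varpi\to0$, Lemma E.1 gives

$$\mathbb P(Y^*\in A)-\mathbb P(Y\in A^h)=\frac{\Psi'(z)\,L}{\sqrt\varpi}\Big[\big((1-\eta)\kappa-a\big)\|y_0\|_*+o(1)\Big]+O(1/\varpi).$$

The first term is positive and of order $L\varpi^{-1+\eta/2}$. The difference therefore exceeds $\varepsilon$ for large $\varpi$, and $d_{\rm LP}(x',x^*)\ge\varepsilon$.

*Upper bound.* Suppose $a>\kappa$. Choose $\kappa'>\kappa$ and $\eta>0$ with $(1+2\eta)\kappa'<a$, and take $b$ from Lemma E.2. For a nonempty closed $A\subset\mathcal H$, put

$$f=\big(1-\operatorname{dist}(\cdot,A)/h\big)_+,\qquad\Omega=A^h\setminus A .$$

Almost everywhere, $|\langle\nabla f,b\rangle|\le\mathbf 1_\Omega\|b\|/h$. All estimates below are uniform in $A$. By Lemma E.1, the difference $\mathbb P(Y^*\in A)-\mathbb P(Y\in A^h)$ equals

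$$\frac1{\sqrt\varpi}\int f(g^*-g)\varphi-\int_\Omega\varphi-\frac1{\sqrt\varpi}\int_\Omega\big(fg^*+(1-f)g\big)\varphi+O(1/\varpi). \tag{9}$$

The Gaussian tail satisfies

$$\int_{|y|^2\ge(1+\eta)L}(1+|y|^3)\,\varphi=O(\varpi^{-1/2}). \tag{10}$$

Hence the third term of (9) is at most $o(1)\int_\Omega\varphi+O(1/\varpi)$ in absolute value.

For large $\varpi$ there is a smooth cutoff $\chi:\mathcal H\to[0,1]$ with $|\nabla\chi|\le1$, equal to one on $|y|^2\le(1+\eta)L$ and to zero on $|y|^2\ge(1+2\eta)L$. By (10), replacing $f$ by $f\chi$ in the first term of (9) costs $O(1/\varpi)$. Apply Lemma E.2 to $f\chi$. The term containing $\nabla\chi$ also costs $O(1/\varpi)$, by (10). What remains is

$$\frac1{\sqrt\varpi}\int\chi\langle\nabla f,b\rangle\varphi\le\frac{(1+2\eta)\kappa'L+C}{aL}\int_\Omega\varphi .$$

Thus (9) is at most

$$\Big(\frac{(1+2\eta)\kappa'}a-1+o(1)\Big)\int_\Omega\varphi+O(1/\varpi).$$

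The coefficient is eventually negative, so this is at most $\varepsilon$ for every $A$ once $\varpi$ is large. Hence $d_{\rm LP}(x',x^*)\le\varepsilon$. ∎
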